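# A UNIVERSAL INERTIAL PROXIMAL METHOD AND THE OPTIMAL LOCAL RATE OF NONADAPTIVE ALGORITHMS FOR L1-REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce an inertial proximal method for regularized least-squares which keeps two momentum vectors and is steered by one angle per step. A single energy decreases for every convex regularizer, whatever the angles. For polyhedral regularizers such as the ℓ₁ norm, and under strict complementarity, the method eventually becomes a polynomial iteration on the active subspace. Every polynomial iteration that is stable for ordinary least-squares arises in this way, to arbitrary accuracy and with the same number of gradients. We then determine exactly the best local rate on ℓ₁-regularized least-squares that a globally convergent method with preset coefficients can guarantee at strictly complementary solutions. The rate is given by an elliptic integral, and the new method attains it. Whenever this rate is worse than the heavy-ball rate on the support, no inertial method with constant coefficients can approach it, however long its memory.

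***Index Terms*—** Inertial forward-backward splitting, heavy ball method, polynomial iteration, local linear convergence, potential theory.

## 1. INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^n} F(x)\triangleq f(x)+r(x),\qquad f(x)=\tfrac12\|y-Ax\|^2, \tag{1}$$

where $r$ is proper, convex and lower semi-continuous. The choice $r=\gamma\|\cdot\|_1$ with $\gamma\ge0$ is Problem ℓ₁-LS.

Two spectra govern first-order methods for Problem ℓ₁-LS. To converge on every instance, a method must be stable up to the largest eigenvalue of $A^TA$. Its final speed depends only on the eigenvalues of $A_E^TA_E$, where $E$ is the support of the solution. In compressed sensing the second spectrum can be far narrower than the first.

Johnstone and Moulin [1] met this tension when tuning their inertial method I-ISTA. Their momentum is the larger of two numbers. One is the heavy-ball value for $A_E^TA_E$. The other comes from the step-size restriction in their global convergence theorem. This raises two questions. Which of the iterations available for ordinary least-squares can be run on an unknown support without giving up global convergence? And how much of the dependence on the full matrix is unavoidable?

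### 1.1. Contributions in this Paper

We propose the Universal Inertial Soft-Thresholding Algorithm (U-ISTA) and prove its global convergence (Theorem 2). For polyhedral $r$ and a nondegenerate limit, its cycles can approximate any stable polynomial iteration on the active subspace (Theorems 3 and 4). In this sense the nonsmooth term imposes no restriction beyond linear stability.

Next, we find the optimal local rate among all globally convergent methods whose coefficients are chosen in advance (Theorem 5). These methods may have unlimited memory and make any number of proximal calls. Suppose the active spectrum lies in $[\mu,\ell]$ and the full spectrum in $[0,L]$. Then global convergence costs nothing if and only if $L\le\mu+\ell$. Beyond this threshold, inertial methods with constant coefficients are strictly suboptimal (Theorem 6).

The rates are asymptotic and, as in [1], assume strict complementarity. The lower bounds do not cover methods that adapt their coefficients to the data.

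### 1.2. Notation

Let $Q\triangleq A^TA$, and fix $L>0$ with $Q\preceq LI$. Fix also $0<\mu<\ell\le L$, and put $\kappa_E\triangleq\ell/\mu$ and $\kappa'\triangleq L/\mu$. The *rate* of a sequence $x^k\to x^*$ is $\limsup_k\|x^k-x^*\|^{1/k}$, where $k$ counts gradient evaluations. As usual, $\operatorname{prox}_{\tau r}(a)$ is the minimizer of $\tau r(x)+\frac12\|x-a\|^2$.

We call $r$ *polyhedral* if its epigraph is a polyhedron. A minimizer $x^*$ is *nondegenerate* if $-\nabla f(x^*)$ lies in the relative interior of $\partial r(x^*)$. The *active subspace* is $T\triangleq(\partial r(x^*)-\partial r(x^*))^\perp$, and $H$ is the compression of $Q$ to $T$.

For Problem ℓ₁-LS let $E\triangleq\operatorname{supp}(x^*)$. *Strict complementarity* means $|\nabla_if(x^*)|<\gamma$ for all $i\notin E$. It implies nondegeneracy, with $T=\mathbb R^E$ and $H=A_E^TA_E$.

## 2. PREVIOUS ALGORITHMS

### 2.1. Polynomial Iterations

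When $r=0$, a cycle of $d$ gradient steps with momentum multiplies the error by $p(Q)$, where $\deg p\le d$. We call a real polynomial *stable* if

$$p(0)=1\quad\text{and}\quad |p|\le1\ \text{ on }[0,L].$$

Stability is necessary for the repeated cycle to converge on all such problems. Designing $p$ for a given spectrum is a classical application of potential theory [2]. However, inserting a proximal step after each gradient step can make a convergent cycle diverge (Section 7). Polynomial preconditioning of the gradient [3] takes a different route, which in general changes the minimizer.

### 2.2. Inertial Forward-Backward Splitting

Let $h^k\triangleq x^k-x^{k-1}$, with $h^k=0$ for $k\le0$. Multi-step inertial methods [4] have the form

$$x^{k+1}=\operatorname{prox}_{\tau_kr}\Big(x^k+\sum_{i\ge0}\beta_{k,i}h^{k-i}-\tau_k\nabla f\big(x^k+\sum_{i\ge0}\alpha_{k,i}h^{k-i}\big)\Big), \tag{2}$$

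with $\tau_k>0$. I-ISTA is the case $\tau_k=\tau$ and $\beta_{k,0}=\beta$, with all other coefficients zero. Global convergence is known under restrictions on the parameters [4, 5, 6]. Finite identification of the active subspace, and the resulting local rates, are studied in [1, 7, 8].

### 2.3. Rates under a Global Guarantee

For general smooth $f$, several optimized methods have proximal counterparts [9]. When $f$ is $\mu$-strongly convex, Prox-ITEM [10] is minimax optimal among span-based methods, with asymptotic factor $1-\sqrt{\mu/L}$. For smooth problems without a regularizer, the conflict between local speed and global convergence is studied in [11, 12]. These results use a single spectral interval. The closest result that uses two is the following.

**Theorem 1 ([1]).** *For Problem ℓ₁-LS, let $\mu,\ell$ be the extreme eigenvalues of $A_E^TA_E$ and let $L=\|A\|^2$. Assume strict complementarity and $\mu>0$. Put $\tau=2/(L+\mu)$ and*

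$$\sqrt\beta=\max\Big\{\frac{\sqrt{\kappa_E}-1}{\sqrt{\kappa_E}+1},\ 1-\sqrt{\frac2{\kappa'+1}}\Big\}. \tag{3}$$

*If $\beta<1/3$, then I-ISTA converges with rate $\sqrt\beta$.*

## 3. U-ISTA

U-ISTA runs in cycles. A cycle is specified by angles $\theta_1,\dots,\theta_d$ and a relaxation parameter $\omega$. It is *legal* if $0<\omega<2$ and every $\cos\theta_j\ne0$. Its *size* is

$$M\triangleq\max\Big\{d,\ \frac1\omega,\ \frac1{2-\omega},\ \max_j\frac1{|\cos\theta_j|}\Big\}.$$

A sequence of legal cycles is an *admissible schedule* if the size of cycle $N$ satisfies $M_N=O(\log N)$. Repeating one legal cycle is the basic example.

**Algorithm 1** U-ISTA

**Require:** $x\in\operatorname{dom}r$, the bound $L$, and an admissible schedule.

1. **for** each cycle $(\theta_1,\dots,\theta_d;\omega)$ **do**
2. $\quad u=0,\ v=0$.
3. $\quad$**for** $j=1,\dots,d$ **do**
4. $\qquad c=\cos\theta_j,\ \ s=\sin\theta_j,\ \ \tau=\omega c^2/L$.
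5. $\qquad x^+=\operatorname{prox}_{\tau r}\big(x-\omega cv-\tau\nabla f(x+(su-v)/c)\big)$.
6. $\qquad t=(x^+-x)/c$.
7. $\qquad (x,u,v)\leftarrow(x+ct,\ u+st,\ v+t)$.
8. $\quad$**end for**
9. **end for**

Each step uses one gradient and one proximity operator, and the method has the form (2). It is built around the energy

$$\mathcal E(x,u,v)\triangleq F(x)+\tfrac12\langle u,Qu\rangle+\tfrac12\langle v,(LI-Q)v\rangle\ \ge\ F(x).$$

Along the directions $(ct,st,t)$, the quadratic part of $\mathcal E$ has Hessian $c^2Q+s^2Q+(LI-Q)=LI$. A relaxation step along these directions therefore needs no linear solve, whatever the angle. The weight $LI-Q$ is familiar from the surrogate function of [13], and the descent argument below is the one behind projected over-relaxation [14].

**Lemma 1.** *Each step decreases $\mathcal E$ by at least $L(1/\omega-1/2)\|t\|^2$.*

*Proof.* Line 5 says that some $g\in\partial r(x^+)$ satisfies

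$$c(\nabla f(x)+g)+sQu+(LI-Q)v+(L/\omega)t=0. \tag{4}$$

By convexity, $r(x^+)-r(x)\le c\langle g,t\rangle$. Expanding the quadratic terms shows that the change in $\mathcal E$ is at most

$$\big\langle c(\nabla f(x)+g)+sQu+(LI-Q)v,\ t\big\rangle+\tfrac L2\|t\|^2 .$$

Now substitute (4). ∎

Let $\bar x^N$ be the iterate at the start of cycle $N$.

**Theorem 2.** *For every admissible schedule, $F(\bar x^N)$ is nonincreasing, and the following hold.*

*(a) If $F$ has bounded level sets, then $F(\bar x^N)\to\min F$.*

*(b) If $r$ is polyhedral and $F$ has a minimizer, then the whole sequence of iterates converges to a minimizer $x^*$. The subgradients $g$ in (4) converge to $-\nabla f(x^*)$.*

*Proof.* Let $e_N\triangleq F(\bar x^N)-\min F$ and $\Delta_N\triangleq e_N-e_{N+1}$. A cycle starts with $\mathcal E=F$ and ends with $\mathcal E\ge F$. Lemma 1 thus gives

$$\Delta_N\ge\frac{L}{4M_N}\sum_j\|t_j\|^2,$$

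where the sum runs over cycle $N$. By the Cauchy–Schwarz inequality,

$$\sigma_N\triangleq\sum_j\|t_j\|\le2M_N\sqrt{\Delta_N/L}. \tag{5}$$

Throughout the cycle, $\|u\|$, $\|v\|$ and $\|x-\bar x^N\|$ are at most $\sigma_N$. Since $\nabla f(x^+)=\nabla f(x)+cQt$, equation (4) gives

$$\|\nabla f(x^+)+g\|\le4LM_N^2\sigma_N\le8M_N^3\sqrt{L\Delta_N}. \tag{6}$$

The vector on the left belongs to $\partial F(x^+)$.

(a) Convexity, boundedness of the iterates and (6) give $e_{N+1}^2\le CM_N^6\Delta_N$ for some constant $C$. We have $\sum\Delta_N<\infty$ and $\sum M_N^{-6}=\infty$. Hence the monotone sequence $e_N$ tends to zero.

(b) The graph of $\partial F$ is a finite union of polyhedra. By Robinson's theorem [15], there are $C,\varepsilon>0$ such that

$$\operatorname{dist}(x,\arg\min F)\le C\|a\|\quad\text{whenever } a\in\partial F(x),\ \|a\|\le\varepsilon .$$

For such pairs, convexity gives $F(x)-\min F\le C\|a\|^2$. On the initial level set, the same inequality holds for $\|a\|>\varepsilon$ after increasing $C$.

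By (6), $e_{N+1}\le C'M_N^6(e_N-e_{N+1})$. As $M_N=O(\log N)$, it follows that $e_N=O(\exp(-\sqrt N))$. Then $\sum\sigma_N<\infty$ by (5), so the iterates converge. Their limit is a minimizer by lower semi-continuity. Finally, the right side of (6) tends to zero. ∎

## 4. ASYMPTOTIC EQUIVALENCE OF U-ISTA AND POLYNOMIAL ITERATIONS

We attach a polynomial to each cycle. Start from the triple $(P,U,V)=(1,0,0)$ of polynomials in $z$. For each angle in turn, with $c=\cos\theta_j$ and $s=\sin\theta_j$, apply

$$t=-\omega\big[z(cP+sU)+(1-z)V\big],\qquad (P,U,V)\leftarrow(P,U,V)+(c,s,1)\,t. \tag{7}$$

The *cycle polynomial* is $p_{\theta,\omega}(\lambda)\triangleq P(\lambda/L)$, taken after step $d$. It is defined for all angles and all $\omega\in(0,2]$. It has degree at most $d$ and depends continuously on $(\theta,\omega)$.

A step (7) preserves the value $(1,0,0)$ at $z=0$. It also subtracts $(2/\omega-1)t^2$ from

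$$W\triangleq z(P^2+U^2)+(1-z)V^2 .$$

Initially $W=z$, so $zP^2\le z$ on $[0,1]$ after every step. Thus the cycle polynomial and all intermediate polynomials are stable.

**Theorem 3.** *In the setting of Theorem 2(b), assume that $x^*$ is nondegenerate. Let $p_N$ be the polynomial of cycle $N$. For all large $N$, the iterates of that cycle lie in $x^*+T$, and*

$$\bar x^{N+1}-x^*=p_N(H)(\bar x^N-x^*).$$

*No iterate of the cycle is farther from $x^*$ than $\bar x^N$.*

*Proof.* We first use the standard identification argument [7, 8]. Put $g^*\triangleq-\nabla f(x^*)$. Near $x^*$, a polyhedral function satisfies

$$r(x)=r(x^*)+\sup_{g\in\partial r(x^*)}\langle g,x-x^*\rangle ,$$

and $\partial r(x)$ is the set of maximizers in this formula.

By Theorem 2(b), the pairs $(x^+,g)$ converge to $(x^*,g^*)$. Eventually $g\in\partial r(x^*)$, so $g-g^*\in T^\perp$. By nondegeneracy, $g$ is eventually a relative interior point of $\partial r(x^*)$. A linear function maximized at such a point is constant on the set. Hence $x^+-x^*\in T$.

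In all later cycles, $x-x^*$, $t$, $u$ and $v$ belong to $T$. Projecting (4) onto $T$ gives

$$t=-\frac\omega L\Big[H\big(c(x-x^*)+su\big)+(LI-H)v\Big].$$

This is (7) with $z=H/L$. The last assertion follows from the stability of the intermediate polynomials. ∎

The next theorem shows that the angles reach every stable polynomial. Its proof adapts the degree-reduction argument of quantum signal processing [16, 17].

**Theorem 4.** *Let $p$ be a stable polynomial of degree $d\ge1$. There are $d$ angles such that $p=p_{\theta,2}$. Consequently, for every $\varepsilon>0$, some legal cycle of length $d$ has a polynomial within $\varepsilon$ of $p$ on $[0,L]$.*

*Proof.* Let $\mathcal T_j$ be the set of real polynomial triples of degree at most $j$ that equal $(1,0,0)$ at zero and satisfy $W=z$. In particular, $\mathcal T_0=\{(1,0,0)\}$.

Put $P(z)\triangleq p(Lz)$. The polynomial $1-P^2$ has degree $2d$ and is nonnegative on $[0,1]$. By the Markov–Lukács theorem [18, Theorem 1.21.1], there are real polynomials $U$ and $B$ with

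$$1-P^2=U^2+z(1-z)B^2,\qquad \deg U\le d,\quad \deg B\le d-1 .$$

Necessarily $U(0)=0$. Hence $(P,U,zB)\in\mathcal T_d$.

For $\omega=2$, step (7) preserves $W$. It is also an involution, since repeating it with the same angle produces the increment $-t$. It therefore suffices to show that one such step maps any triple in $\mathcal T_j\setminus\mathcal T_{j-1}$, $j\ge1$, into $\mathcal T_{j-1}$.

Let subscripts denote coefficients. Comparing the coefficients of $z^{2j+1}$ and $z^{2j}$ in $W=z$ gives

$$P_j^2+U_j^2=V_j^2,\qquad 2(P_jP_{j-1}+U_jU_{j-1}-V_jV_{j-1})+V_j^2=0 .$$

By the first equation, $V_j\ne0$ and there is an angle with $(P_j,U_j)=V_j(c,s)$. For this angle, the two equations become

$$cP_j+sU_j-V_j=0,\qquad cP_{j-1}+sU_{j-1}-V_{j-1}=-V_j/2 .$$

Therefore $t=-2[z(cP+sU-V)+V]$ has degree $j$ and leading coefficient $-V_j$. Adding $(c,s,1)t$ cancels all three leading coefficients.

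Reversing these reductions builds $(P,U,zB)$ from $(1,0,0)$ in at most $d$ steps. There are exactly $d$ steps, because $\deg P=d$. To obtain a legal cycle, lower $\omega$ slightly and perturb any angle whose cosine vanishes. ∎

The final perturbation cannot endanger global convergence, since Theorem 2 applies to every legal cycle.

## 5. THE OPTIMAL RATE OF CONVERGENCE

We now specialize to Problem ℓ₁-LS. A method is *nonadaptive* if it starts from $x^0$ and performs a preset sequence of linear combinations, gradient evaluations and proximal evaluations. Its scalar coefficients and step-sizes may depend on $\mu,\ell,L$ and the iteration number, but not on the data. Its output $x^k$ uses at most $k$ gradients.

The method is *safe* if $x^k$ converges to a minimizer for every $x^0$ and every instance with $Q\preceq LI$ and $\gamma\ge0$. Its *guaranteed rate* is the supremum of its rates over the runs whose limit is strictly complementary and for which $A_E^TA_E$ has its spectrum in $[\mu,\ell]$.

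For $b\in[\ell,L]$, define

$$w_b(\lambda)\triangleq\left|\frac{b-\lambda}{(\mu-\lambda)(\ell-\lambda)(L-\lambda)}\right|^{1/2}.$$

If $L\le\mu+\ell$, set $b\triangleq L$. Otherwise, let $b$ be the solution in $(\mu+\ell,L)$ of

$$\int_0^\mu w_b(\lambda)\,d\lambda=\int_\ell^b w_b(\lambda)\,d\lambda . \tag{8}$$

We show below that this solution exists and is unique. In both cases put

$$\delta\triangleq\int_0^\mu w_b(\lambda)\,d\lambda,\qquad q^*\triangleq e^{-\delta}. \tag{9}$$

**Theorem 5.** *Every safe nonadaptive method has guaranteed rate at least $q^*$. U-ISTA with a suitable preset admissible schedule is safe and has guaranteed rate exactly $q^*$. For every $q>q^*$, repeating a single legal cycle suffices to guarantee a rate below $q$.*

*Proof.* **Step 1: the endpoint $b$.** Suppose $L>\mu+\ell$. The factor $|(\mu-\lambda)(\ell-\lambda)|^{-1/2}$ is symmetric under $\lambda\mapsto\mu+\ell-\lambda$. At $b=\mu+\ell$, the remaining factor of $w_b$ is strictly decreasing on $[0,b]$, so the left side of (8) is larger. At $b=L$, that factor equals one, so the right side is larger. A solution exists by continuity.

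After division by $\sqrt{b-\mu}$, the left side of (8) decreases strictly in $b$ and the right side increases. The solution is therefore unique.

**Step 2: the extremal potential.** Let $K\triangleq[\mu,\ell]\cup[b,L]$ if $b<L$, and $K\triangleq[\mu,\ell]$ otherwise. The function

$$\Psi(\lambda)\triangleq\frac1{\sqrt{(\lambda-\mu)(\lambda-\ell)}}\sqrt{\frac{\lambda-b}{\lambda-L}}$$

has an analytic branch on $\mathbb C\setminus K$ with $\Psi(\lambda)\sim1/\lambda$ at infinity. Its boundary values on $K$ from above and below are $\mp iw_b$. By Cauchy's formula,

$$\Psi(\lambda)=\int\frac{d\nu(a)}{\lambda-a},\qquad d\nu(a)\triangleq\frac{w_b(a)}{\pi}\mathbf 1_K(a)\,da .$$

The behavior at infinity shows that $\nu$ is a probability measure. Define

$$G(\lambda)\triangleq\int\log|1-\lambda/a|\,d\nu(a).$$

This function is continuous on $\mathbb C$ and harmonic off $K$, and $G(\lambda)=\log|\lambda|+O(1)$ at infinity.

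Along the real axis, $G'=\operatorname{Re}\Psi$. This equals $-w_b$ to the left of $\mu$, zero on $K$, and $w_b$ elsewhere. Using (8) when $b<L$, and the symmetry from Step 1 when $b=L$, we obtain

$$G(0)=0,\qquad G=-\delta\text{ on }[\mu,\ell],\qquad G=0\text{ on }K\setminus[\mu,\ell],\qquad G\le0\text{ on }[0,L]. \tag{10}$$

Moreover, $G$ increases strictly with $|\operatorname{Im}\lambda|$. Hence $G\ge-\delta$ on all of $\mathbb C$.

**Step 3: the lower bound.** Take a safe nonadaptive method with guaranteed rate at most $q$, where $q>0$. Run it from $x^0=0$ on the scalar instance $A=y=\sqrt\lambda$, $\gamma=0$, with $0<\lambda\le L$. Here $x^*=1$, $\nabla f(x)=\lambda(x-1)$, and every proximity operator is the identity. By induction,

$$1-x^k=p_k(\lambda),\qquad \deg p_k\le k,\qquad p_k(0)=1,$$

for polynomials $p_k$ that depend only on the method. Safety gives $p_k\to0$ pointwise on $(0,L]$. The rate guarantee gives $\limsup|p_k|^{1/k}\le q$ pointwise on $[\mu,\ell]$.

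By Baire's theorem, the $p_k$ are uniformly bounded on some interval. Chebyshev's bound on the growth of polynomials outside an interval then gives $|p_k|\le C^k$ on $[0,L]$. So the functions

$$g_k\triangleq k^{-1}\log|p_k|-G$$

are uniformly bounded above on $K$. Each is subharmonic off $K$ and bounded above near infinity.

Let $\eta$ be the harmonic measure of $\hat{\mathbb C}\setminus K$ at the point $0$. Then $0=g_k(0)\le\int g_k\,d\eta$. Fatou's lemma and (10) yield

$$0\le\int\limsup_k g_k\,d\eta\le\eta([\mu,\ell])\,(\log q+\delta).$$

Since $\eta([\mu,\ell])>0$, we conclude that $q\ge q^*$.

**Step 4: nearly optimal stable polynomials.** For each $m$, choose $a_1,\dots,a_m\in K$ so that their empirical measures converge weakly to $\nu$. The kernel $\log|1-\lambda/a|$ is upper semi-continuous and bounded above on $[0,L]\times K$. Thus, for every compact interval $J\subseteq[0,L]$,

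$$\limsup_{m\to\infty}\ \max_{\lambda\in J}\ \frac1m\sum_{i=1}^m\log|1-\lambda/a_i|\ \le\ \max_JG . \tag{11}$$

Fix $\varepsilon>0$ and let

$$p(\lambda)\triangleq(1-\lambda/L)^{\lceil\varepsilon m\rceil}\prod_{i=1}^m(1-\lambda/a_i).$$

On $[0,\mu]$, every factor lies in $[0,1]$. On $[\mu,L]$, (10) and (11) give $\log|p|\le\varepsilon m\log(1-\mu/L)+o(m)$. Hence $p$ is stable for large $m$.

On $[\mu,\ell]$ we have $\log|p|\le-\delta m+o(m)$, while $\deg p=(1+\varepsilon)m+O(1)$. Thus, for each $q>q^*$, some stable polynomial of some degree $d$ satisfies $\max_{[\mu,\ell]}|p|<q^d$.

**Step 5: attainment.** By Theorem 4, the polynomial of some legal cycle of length $d$ satisfies the same strict inequality. Repeating this cycle is safe by Theorem 2. By Theorem 3, it guarantees a rate below $q$.

Now choose such a cycle $\Pi_i$ for $q=q^*+1/i$. Use $\Pi_{i(N)}$ as cycle $N$, where $i(N)\to\infty$ slowly enough for the schedule to be admissible. Theorems 2 and 3 still apply. For each $q>q^*$, every sufficiently late cycle, of length $d$ say, multiplies the error norm by at most $q^d$. Within a cycle the error does not exceed its initial value, and cycle $N$ has length $O(\log N)$. The rate is therefore at most $q^*$. ∎

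**Corollary 1.** *We have $q^*\ge(\sqrt{\kappa_E}-1)/(\sqrt{\kappa_E}+1)$, with equality if and only if $L\le\mu+\ell$. Moreover,*

$$\delta_0\le\log\frac1{q^*}\le C(\kappa_E)\,\delta_0,\qquad \delta_0\triangleq\log\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1},$$

*where $C(\kappa_E)$ does not depend on $L$. The left inequality is strict when $\ell<L$. For $\kappa_E\ge3$, one may take*

$$C(\kappa_E)=\Big(1-\frac4{\pi\sqrt{\kappa_E-1}}\Big)^{-1/2}.$$

*Proof.* For $b=L$, the integral in (9) equals $\log\frac{\sqrt{\kappa_E}+1}{\sqrt{\kappa_E}-1}$. For $b<L$ it is strictly smaller. This proves the first assertion.

Next, $\delta_0=\int_0^\mu((\mu-\lambda)(L-\lambda))^{-1/2}d\lambda$. On $[0,\mu]$, the remaining factor $\sqrt{(b-\lambda)/(\ell-\lambda)}$ of $w_b$ lies between $1$ and $\Gamma\triangleq\sqrt{(b-\mu)/(\ell-\mu)}$. It exceeds $1$ when $\ell<L$. Hence $\delta_0\le\delta\le\Gamma\delta_0$.

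To bound $\Gamma$, use $\int_\ell^bw_b\le\delta$ and $\delta_0\le2\sqrt{\mu/(L-\mu)}$. These give

$$\int_\ell^b\left(\frac{b-\lambda}{(b-\mu)(\lambda-\mu)(\lambda-\ell)}\right)^{1/2}d\lambda\le\frac2{\sqrt{\kappa_E-1}} .$$

The left side depends only on $\Gamma$ and tends to infinity with it. Thus $\Gamma$ is bounded in terms of $\kappa_E$. Replacing $\lambda-\mu$ by $b-\mu$ shows that the left side is at least $\frac\pi2(1-\Gamma^{-2})$, which gives the explicit constant. ∎

### Remarks on Theorem 5

For fixed $\kappa_E>1$, the optimal rate is $1-\Theta(1/\sqrt{\kappa'})$ as $\kappa'\to\infty$. The dependence on the full matrix in (3) is therefore unavoidable for safe nonadaptive methods. When $\kappa_E$ is large, knowing $\ell$ improves the exponent $\delta_0$ only by a factor $1+O(\kappa_E^{-1/2})$. In contrast, $q^*\to0$ as $\ell\downarrow\mu$ with $\mu<L$ fixed, because $b\ge\min\{L,2\mu\}$ and the integral (9) diverges.

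For methods of the form (2), the lower bound also holds at any fixed $\gamma>0$, provided unique minimizers are required to be Lyapunov stable. Take a scalar instance with minimizer $1$. Iterates started close enough to $1$ remain positive, so soft-thresholding acts as a shift. Then $x^k-1=p_k(\lambda)(x^0-1)$, and Step 3 applies unchanged. U-ISTA has this stability property, since $F(x^k)\le F(x^0)$.

The variation of the coefficients from step to step is essential, as the last theorem shows. Its proof views stability as an omitted-value condition, as in the gain-margin analysis of [19].

**Theorem 6.** *Suppose $L>\mu+\ell$. There is a number $\hat q>q^*$, depending only on $\mu,\ell,L$, with the following property. Every safe method of the form (2) with finite memory and coefficients independent of $k$ has guaranteed rate at least $\hat q$.*

*Proof.* Write $\alpha(\zeta)\triangleq\sum\alpha_i\zeta^i$ and $\beta(\zeta)\triangleq\sum\beta_i\zeta^i$. On the scalar instances of Step 3, (2) gives

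$$\sum_{k\ge1}h^k\zeta^k=\frac{\tau\lambda\zeta}{(1-\zeta)(1-\zeta\beta(\zeta))+\tau\lambda\zeta\,(1+(1-\zeta)\alpha(\zeta))}. \tag{12}$$

Define the rational function

$$R(\zeta)\triangleq-\frac{(1-\zeta)(1-\zeta\beta(\zeta))}{\tau\zeta\,(1+(1-\zeta)\alpha(\zeta))}.$$

Then $R(0)=\infty$ and $R(1)=0$. Any solution of $R(\zeta)=\lambda$ is a pole of (12). Safety therefore forces $R$ to omit $(0,L]$ on the open unit disc $\mathbb D$. A guaranteed rate $q$ forces it to omit $[\mu,\ell]$ on $|\zeta|<1/q$.

Suppose that a sequence of such methods has guaranteed rates tending to $q^*$. By Montel's theorem, a subsequence of the corresponding functions converges on $|\zeta|<e^\delta$. Call the limit $R$ again. It is meromorphic and nonconstant, since $R(0)=\infty$ and $R(1)=0$. By Hurwitz's theorem, it omits $[\mu,\ell]$ on $|\zeta|<e^\delta$ and $(0,L]$ on $\mathbb D$.

Let $\Omega$ be the component of $\{|\zeta|<e^\delta:R(\zeta)\notin[b,L]\}$ that contains $\mathbb D$. It also contains the point $1$. The function

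$$S(\zeta)\triangleq G(R(\zeta))+\log|\zeta|$$

is superharmonic on $\Omega$. This includes $\zeta=0$, where the pole of $R$ offsets the logarithm.

At a boundary point of $\Omega$ with $|\zeta|<e^\delta$, we have $R(\zeta)\in[b,L]$ and $|\zeta|\ge1$, so $S\ge0$. As $|\zeta|\to e^\delta$, we have $\liminf S\ge0$ because $G\ge-\delta$. But $S(1)=0$. The minimum principle gives $S\equiv0$, and hence

$$G(R(\zeta))=-\log|\zeta|\qquad\text{for }0<|\zeta|\le1 .$$

It follows that $R$ maps $\mathbb D$ properly into $\{G>0\}\cup\{\infty\}$. This set is connected, because $G$ increases with $|\operatorname{Im}\lambda|$. The map is therefore onto. Every point of $[b,L]$ lies on the boundary of this set, so it is a value of $R$ on the unit circle.

The function $R$ is finite on that circle, and $\operatorname{Im}R$ is real-analytic there with infinitely many zeros. Thus $R$ is real on the whole circle. It takes the values $0$ and $L$ there, so it also takes the value $\mu$. This is a contradiction. ∎

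## 6. PRACTICAL CONSIDERATIONS FOR U-ISTA

The state of U-ISTA consists of three vectors, regardless of the cycle length. The angles can be computed offline from one Markov–Lukács factorization, followed by the $O(d^2)$ arithmetic operations in the proof of Theorem 4.

Theorems 2 and 3 do not require the schedule to be preset. One may re-estimate the active spectrum from the current support, as suggested in [1], and switch freely within a finite library of legal cycles. Wrong estimates of $\mu$ and $\ell$ cannot destroy convergence. Only $L$ must be a valid bound.

Rates close to $q^*$ may require long cycles, small cosines and $\omega$ near $2$. We have not analyzed rounding errors or the time needed to identify the support, and we report no simulations.

## 7. EXAMPLES

**Example 1** *(direct insertion of proximal steps).* Let $L=1$. Consider two gradient steps of size $40$ followed by forty steps of size $1$. Their polynomial is

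$$p(\lambda)=(1-40\lambda)^2(1-\lambda)^{40}.$$

With $a=40\lambda$, we have $0\le p(\lambda)\le(1-a)^2e^{-a}<1$ on $(0,1]$. The cycle therefore converges on every least-squares problem with $Q\preceq I$.

Now take $Q=\operatorname{diag}(1/20,1)$ and $y=0$, and project onto $\{x_1+x_2\ge0\}$ after each step. The two long steps give

$$(1,0)\mapsto(-\tfrac12,\tfrac12)\mapsto(10,-10).$$

The short steps then lead to $(10\cdot0.95^{40},0)$, whose first coordinate exceeds $1.28$. By homogeneity, the iterates diverge. Every legal U-ISTA cycle that approximates $p$ converges on this instance when repeated.

**Example 2** *(the limits of I-ISTA).* For I-ISTA, the denominator in (12) is $1-(1+\beta-\tau\lambda)\zeta+\beta\zeta^2$. Safety makes it nonnegative at $\zeta=-1$, so $\tau L\le2(1+\beta)$.

If the guaranteed rate is $q<1$, then at $\lambda=\mu$ the denominator factors as $(1-\rho_1\zeta)(1-\rho_2\zeta)$ with $|\rho_i|\le q$. Comparing its values at $\zeta=-1$ and $\zeta=1$ gives

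$$\kappa'-1\le\Big(\frac{1+q}{1-q}\Big)^2 .$$

For fixed $\kappa'>2$, the guaranteed rate of every safe tuning of I-ISTA thus stays bounded away from zero as $\kappa_E\downarrow1$. The rate $q^*$ of U-ISTA tends to zero.
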